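# One Reward or All of Them: The Computational Frontier of the Price of Relearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who rebuilds ambiguity sets may abandon an earlier plan, and the resulting loss is the Price of Relearning. Yanç (2026) showed that one tie-broken equilibrium can be evaluated in polynomial time, while certifying the worst pure equilibrium over a family of rewards is NP-hard. We determine how far these results can be improved on finite-horizon state graphs with explicitly listed laws. Certification is PSPACE-complete even for a single reward. In that case the number of rebuilds sets the complexity. One rebuild gives a polynomial problem. Two give a PSPACE-complete problem that has a fully polynomial additive approximation scheme when each action has boundedly many outcomes. Three make approximation PSPACE-hard. Both thresholds are reached when evaluators disagree only about the last observation. With one rebuild and one scalar reward parameter, approximate certification is already NP-hard. In contrast, the worst case over *all* bounded rewards, although PSPACE-hard to compute exactly, has such a scheme for any number of rebuilds, under the same bound on outcomes.

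**Keywords:** Price of Relearning; sophisticated planning; computational complexity.

## 1 Introduction

An organization that periodically rebuilds its ambiguity sets may ask an auditor how much the practice can cost. The auditor can examine the actual reward system, a parametric family of stress tests, or every reward system within given bounds. It is natural to expect these audits to become harder in that order.

Yanç (2026) introduced the loss in question and drew its first computational boundary. His Proposition 6.4 evaluates a tie-broken Markov equilibrium in polynomial time. His Theorem 7.8 proves that certification over a reward family is NP-hard, and gives a treewidth algorithm for the subclass used in the reduction. For the worst case over all rewards, he gives an exact formulation that may have exponential size, with no complexity classification. We show that, when each audit concerns the worst equilibrium, the expected order fails.

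**Reward Flexibility Principle.** *A fixed reward can turn a tiny preference of a later self into a large loss for an earlier one. An auditor who may adjust every reward can correct tiny preferences at tiny cost.* On models with boundedly many outcomes per action, the loss for one reward is PSPACE-hard to approximate, while the worst loss over all rewards can be approximated in polynomial time.

We answer four questions. *How hard is certification?* Theorem 3.1 raises NP-hardness to PSPACE-completeness. *How much relearning causes this?* Theorem 4.1 places the exact thresholds at two and three rebuilds. *Does sparse interaction help in general?* Theorem 5.1 gives hardness at treewidth zero. *What remains tractable?* Theorem 6.1 approximates the worst case over all rewards.

| Rebuilds allowed | One reward | Affine reward family | All bounded rewards |
|---|---|---|---|
| 1 | polynomial | NP-complete; NP-hard to approximate | PSPACE-hard; FPTAS |
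| 2 | PSPACE-complete; FPTAS | PSPACE-complete; NP-hard to approximate | PSPACE-hard; FPTAS |
| 3 or more | PSPACE-complete; PSPACE-hard to approximate | PSPACE-complete; PSPACE-hard to approximate | PSPACE-hard; FPTAS |

*Table 1. Loss in the worst pure equilibrium. Approximation is additive. Each fully polynomial-time approximation scheme (FPTAS) assumes a fixed bound on outcomes per action.*

**Relation to the literature.** Sophisticated planning goes back to Strotz (1955). To our knowledge, Yanç's theorem is the only earlier computational lower bound for the Price of Relearning. Gan et al. (2023) prove EXPTIME-hardness under changing discount factors, using a horizon written in binary; our dates are listed explicitly. PSPACE-completeness is known for constrained equilibria of multiplayer reachability games (Brihaye et al. 2019), conditional expectations in acyclic decision processes (Baier et al. 2017), and multi-environment planning (Brice et al. 2026). Raskin and Sankur (2014) prove NP-hardness with two environments.

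Several tools are borrowed. Assigning one model to each clause follows Papadimitriou and Tsitsiklis (1987) and Steimle et al. (2021). Chinese-remainder packing follows Yang (2001). Recursive equilibrium value sets and enforcement by punishment come from repeated games (Benoit and Krishna 1985; Abreu 1988; Abreu et al. 1990). Rounding one criterion while keeping another exact follows McMahan (2024). Iterated tent maps and difference-of-convex circuits are familiar from neural networks (Telgarsky 2016; Zhang et al. 2018). Our contribution is the classification in Table 1.

## 2 State Models and Rebuilds

### 2.1 Evaluators and three audits

A *state model* has dates $0,\dots,T$, finite state sets $X_t$ with $X_0=\{x_0\}$, finite action and observation sets, and a successor map $f(x,a,y)$. For $s\le t<T$, vintage $s$ has a nonempty list $K_{s,t}(x,a)$ of rational laws for the next observation. All these objects are listed in the input, with numbers in binary. The *branching* $Y$ is the largest number of observations following one action.

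Suppressing $(t,x,a)$, write
$$\rho_s(v)=\min_{q\in K_{s,t}(x,a)}\sum_y q(y)v_y .$$
Histories record actions and observations. Policies are pure and may depend on history. A reward system $r$ consists of stage rewards $r_t$ and a terminal reward $g$. Its values are
$$V^\pi_{s,T}=g,\qquad Q^\pi_{s,t}(h,a)=r_t(h,a)+\rho_s\big(V^\pi_{s,t+1}(h,a,\cdot)\big),\qquad V^\pi_{s,t}(h)=Q^\pi_{s,t}(h,\pi(h)).$$
A rational discount factor can be absorbed into the rewards and their bounds, so we omit it.

A policy is a *subgame-perfect equilibrium* (SPE) if $\pi(h)$ maximizes $Q^\pi_{t,t}(h,\cdot)$ at every date-$t$ history. The precommitment value is $P^r=\max_\sigma V^\sigma_{0,0}$, and the *loss* of $\pi$ is $P^r-V^\pi_{0,0}$. The three audits concern the following quantities.

1. For a specified rational state-based reward, $\mathfrak d(r)$ is the largest loss of an SPE.
2. For a rational box $\Theta$ and a rational affine family of state-based rewards, $\mathfrak d^{\rm cert}(\Theta)=\sup_{\theta\in\Theta}\mathfrak d(r^\theta)$. *Certification* asks whether this is at least a rational $\gamma$ (Yanç 2026, Definition 7.7).
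3. For rational bounds $|r_t|\le R_t$ and $|g|\le R_T$, $\mathfrak d^{\rm all}$ is the supremum of SPE losses over all history-dependent rewards within the bounds. This is the divergence $\mathfrak d_0^{\rm RL,SPE}$ of his Theorem 7.2.

Exact complexity statements refer to the corresponding threshold questions. Put $B_t=\sum_{j\ge t}R_j$, using the smallest valid bounds when the reward is specified. An *additive FPTAS* has error at most $\varepsilon B_0$ and runs in time polynomial in the input size and $1/\varepsilon$. A reward is *normalized* if it is nonnegative and its total on every path is at most one.

### 2.2 Counting rebuilds

**Definition 2.1 (Rebuild).** A date $t\ge1$ is a *rebuild* if $K_{t,j}(x,a)$ and $K_{t-1,j}(x,a)$ have different convex hulls for some $j\ge t$, $x$, and $a$.

Let the rebuilds be $t_1<\dots<t_k$, and put $t_0=0$. *Epoch* $i$ starts at $t_i$ and ends before the next rebuild. Every self in that epoch evaluates as vintage $t_i$ does, and we call this vintage *evaluator* $i$.

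**Definition 2.2 (Last-draw model).** Let $A_0,\dots,A_k$ be rational polytopes of laws on a finite set $\mathcal Y$, with $A_{i-1}\ne A_i$. In a *last-draw model* over this sequence, all vintages share a single law for every observation except the last. There are $k$ rebuilds, and evaluator $i$ always uses $A_i$ for the last observation.

Such models arise in Yanç's Bayesian framework when only the last observation is informative. His two-state signal, with successively narrower intervals around the prior, is an example. With $\rho_A(z)=\min_{q\in A}q\cdot z$, define
$$\delta_i=\max_{z\in[0,1]^{\mathcal Y}}\big|\rho_{A_{i-1}}(z)-\rho_{A_i}(z)\big|\in(0,1].$$
This is half his operational defect $D_{\rm op}(A_{i-1},A_i)$.

## 3 The Exact Complexity of Certification

We first allow any number of rebuilds. The problem then reaches its full difficulty without any optimization over rewards.

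**Theorem 3.1 (PSPACE-completeness).** *Certification for state models is PSPACE-complete. For one normalized reward, it is PSPACE-hard to distinguish $\mathfrak d(r)=0$ from $\mathfrak d(r)=1$. This holds with branching four, zero stage rewards, terminal rewards in $\{0,\frac12,1\}$, and lists of at most two point masses.*

*Proof idea.* Some worst parameter has a short description, and an alternating machine can verify equilibrium values one history at a time. For hardness, each of a sequence of selves checks one clause of a quantified formula and vetoes any continuation that can violate it. EC.1 gives both arguments.

Yanç gives a polynomial-size mixed-integer formulation for the certificate restricted to Markov equilibria. Unless NP = PSPACE, no exact mixed-integer linear formulation of the unrestricted certificate can be built in polynomial time.

## 4 When a Specified Model Becomes Hard

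The preceding reduction uses one rebuild per clause and sharply conflicting beliefs. Neither feature is needed.

**Theorem 4.1 (Rebuild trichotomy).** *Consider one specified state-based reward.*

*(i) With at most one rebuild, $\mathfrak d(r)$ is computable in polynomial time.*

*(ii) With at most two rebuilds and fixed branching, $\mathfrak d(r)$ has an additive FPTAS. Deciding $\mathfrak d(r)\ge\gamma$ is PSPACE-complete for last-draw models over any fixed $(A_0,A_1,A_2)$.*

*(iii) Fix any sequence $(A_0,\dots,A_k)$ as in Definition 2.2 with $k\ge3$, and a rational $\varepsilon\in(0,\delta_1/2)$. For last-draw models over this sequence with normalized rewards, it is PSPACE-hard to distinguish*
$$\boxed{\ \mathfrak d(r)\le\varepsilon\qquad\text{from}\qquad\mathfrak d(r)\ge\delta_1-\varepsilon.\ }$$

*Proof idea.* The last evaluator is indifferent at one state and uses that tie to enforce any policy on its predecessor. The predecessor accepts only policies worth at least $1/2$. Whether some policy is worth exactly $1/2$ encodes a quantified formula. One further evaluator turns the answer into a large loss. The algorithms work because equilibrium constraints in the last two epochs reduce to computable thresholds. EC.2 gives the details.

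Nearly opposite beliefs about one final coin make $\delta_1$ arbitrarily close to one. The reduction relies on indifference at only one state. Some tie is necessary: if backward induction meets none, the SPE is unique and Yanç's algorithm returns $\mathfrak d(r)$.

The construction also gives an unconditional separation. A policy has *memory* $M$ if its action depends only on the date, the state, and an $M$-valued register. The register is updated from these data and the latest action and observation.

**Corollary 4.2 (Small-memory audits miss the loss).** *Under the assumptions of Theorem 4.1(iii), for every $n\ge1$ there is a normalized last-draw instance of size polynomial in $n$ with $\mathfrak d(r)\ge\delta_1-\varepsilon$, in which every SPE with memory less than $2^n$ loses at most $\varepsilon$.*

In particular, every Markov tie-breaking rule can report an almost harmless protocol when another equilibrium loses almost the whole payoff range.

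## 5 Why Sparse Interaction Does Not Restore Tractability

Yanç's reward-interaction graph has one vertex per reward parameter. His treewidth algorithm is stated only for instances generated from Max-Cut. Unless P = NP, it cannot extend to the general problem, even when the graph is a single vertex.

**Theorem 5.1 (One rebuild and one parameter).** *Certification with at most one rebuild is NP-complete. Fix $A_0\ne A_1$ and a rational $\varepsilon\in(0,\delta_1)$. For last-draw models over $(A_0,A_1)$ with normalized rewards and $\Theta=[0,1]$, it is NP-hard to distinguish*
$$\mathfrak d^{\rm cert}(\Theta)=0\qquad\text{from}\qquad\mathfrak d^{\rm cert}(\Theta)\ge\delta_1-\varepsilon.$$
*The same gap holds under every rule for selecting an SPE.*

*Proof idea.* The scalar parameter encodes a truth assignment. The difference between the optimal values of two ordinary decision processes is positive only if that assignment satisfies a formula. The first later self chooses between the processes, and one of them carries a bet that vintage $0$ dislikes. See EC.3.

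## 6 Certifying Every Reward

The class of all rewards has exponentially many coordinates and contains the hard rewards above. Its worst case can nevertheless be approximated efficiently.

**Theorem 6.1 (Approximation over all rewards).**

*(i) For any number of rebuilds and $\varepsilon\in(0,1/2)$, $\mathfrak d^{\rm all}$ can be computed within $\varepsilon B_0$ in time $\operatorname{poly}(\text{input size})\cdot(T/\varepsilon)^{O(Y)}$. For fixed branching this is an additive FPTAS.*

*(ii) Deciding $\mathfrak d^{\rm all}\ge\gamma$ is PSPACE-hard, even with one rebuild, singleton lists, zero stage rewards, and branching four.*

*Proof idea.* Once equilibrium play leaves the precommitment plan, rewards on the new branch can dictate all later actions. Only two valuations need to be tracked at a time. Rounding them violates incentives slightly, and a small bonus restores an exact equilibrium. For (ii), the loss equals the largest total variation distance that a policy can create between two evaluators. See EC.4.

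By (ii), the dependence on $1/\varepsilon$ in (i) cannot be made polylogarithmic unless P = PSPACE.

## 7 Discussion and Conclusion

Polynomial evaluation of a specified model rests on equilibrium selection. Without a selection, and unless P = PSPACE, it survives exactly one rebuild. At fixed branching, efficient approximation survives exactly two. At the same branching, the worst case over all rewards remains approximable however often the evaluator changes.

The results concern exact pure equilibria and listed laws. The reductions with few rebuilds use exponentially small margins, whereas Theorem 3.1 uses margins of $1/2$. Bounded branching cannot be dropped from Theorem 4.1(ii) unless P = NP (EC.2). We do not settle whether it can be dropped from Theorem 6.1(i), or whether the exact problem for $\mathfrak d^{\rm all}$ lies in PSPACE.

---

# Electronic Companion

Throughout, $\Psi$ is a closed Boolean formula with variables $\chi_1,\dots,\chi_n$, quantified in that order. Its matrix is a conjunction of clauses $C_1,\dots,C_m$, each with one to three literals. A *strategy* chooses each existential variable as a function of the earlier variables. Its *plays* are the complete assignments consistent with it. It *wins* if every play satisfies every clause, and $\Psi$ is true exactly when some strategy wins. We write $p_j$ for the $j$th prime.

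We use three classical facts. Deciding $\Psi$ is PSPACE-complete (Stockmeyer and Meyer 1973). Alternating polynomial time equals PSPACE (Chandra et al. 1981). Satisfiability of such clauses and vertex cover are NP-complete (Karp 1972).

Each $\rho_s$ is monotone and commutes with adding constants, so it is 1-Lipschitz in the sup norm. Distinct successors of a history root disjoint subtrees, so continuation equilibria can be chosen independently on them. An *idle* date has one action and one observation. Short branches are padded with idle dates.

## EC.1 Proofs for the General Certificate

**Lemma EC.1 (Short worst parameters).** *The supremum defining $\mathfrak d^{\rm cert}(\Theta)$ is attained at a rational point of polynomial bit length.*

*Proof.* A *pattern* consists of two policies $\sigma,\pi$ and, for each of them, a listed law for every vintage, history, and action. There are finitely many patterns. With these laws frozen, all action values are affine in $\theta$. If $D$ is the product of the input denominators, their coefficients lie in $D^{-(T+1)}\mathbb Z$. They are bounded by $T+1$ times the largest absolute reward coefficient.

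Require that $\theta\in\Theta$, that each frozen law attain its minimum, and that $\pi$ satisfy the SPE inequalities. These conditions define a polytope, and each defining inequality has polynomial bit length. On this polytope, $V^\sigma_{0,0}-V^\pi_{0,0}$ is affine. The certificate is the largest value of this function over all patterns and their polytopes, so it is attained at a vertex. A vertex solves a square subsystem with $\dim\theta$ equations, and Cramer's rule bounds its length. ∎

*Proof of Theorem 3.1.* **Membership.** Guess $\theta$ as in Lemma EC.1 and compute $P^{r^\theta}$ by Bellman recursion. All policy values are now bounded rationals with a common denominator of polynomial length. Guess a value $w$ with $P^{r^\theta}-w\ge\gamma$.

We verify that a vector $(w_s)_{s\le t}$ is the value vector of an SPE at $(t,x)$ as follows. At $T$, check that every entry equals $g(x)$. At an earlier date, guess an action $a^*$ and a continuation vector for every pair $(a,y)$. Check that $a^*$ yields $(w_s)$ and is optimal for vintage $t$. Then branch universally over $(a,y)$ and verify the corresponding vector. Backward induction shows that exactly the SPE value vectors are accepted. The procedure takes alternating polynomial time.

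**Hardness.** Create three idle tracks ending in rewards $0$, $\frac12$, and $1$. Date $0$ is idle. At each date $j=1,\dots,m$, the self chooses *stop* or *go*. Going advances deterministically. After stopping, vintage $0$ is certain of entering track $1$, and every other vintage is certain of entering track $\frac12$.

The next $n$ dates process the variables. The observations are *win*, *lose*, $\mathit{pass}_0$, and $\mathit{pass}_1$. Winning and losing lead to tracks $1$ and $0$. Passing leads to the next variable, or to track $0$ after the last one.

For $1\le j\le m$ and $b\in\{0,1\}$, let $\nu_{j,i,b}$ be the point mass on *win* if $\chi_i=b$ satisfies $C_j$, and on $\mathit{pass}_b$ otherwise. For $j=0$ and $j>m$, let it be the point mass on *lose*. An existential variable has actions $b=0,1$, with list $\{\nu_{j,i,b}\}$ for vintage $j$. A universal variable has one action, with list $\{\nu_{j,i,0},\nu_{j,i,1}\}$.

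Selves after date $m$ are indifferent at every variable. Hence every strategy is played, along the passing histories, by some continuation SPE. Vintage $j\in\{1,\dots,m\}$ values this continuation at $0$ if some play falsifies $C_j$, and at $1$ otherwise. Vintage $0$ values it at $0$, while stopping gives $P^r=1$.

If a strategy wins, all $m$ selves strictly prefer going when it is anticipated, and the loss is $1$. If none wins, an SPE cannot have all $m$ selves go, because one of them would receive $0$ instead of $\frac12$. Some self therefore stops, and the loss is $0$. A specified reward is a constant affine family, so certification is PSPACE-hard. ∎

## EC.2 Proofs for the Rebuild Trichotomy

### Equilibrium floors and the two algorithms

For $t\ge t_i$, let $L_{i,t}(x)$ be evaluator $i$'s smallest value over the SPEs starting at $(t,x)$. Put
$$H_{i,t}(x,a)=r_t(x,a)+\rho_{t_i}\big(L_{i,t+1}(f(x,a,\cdot))\big).$$

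**Lemma EC.2 (Floors).** *If date $t$ lies in epoch $i$, then*
$$L_{i,t}(x)=\max_a H_{i,t}(x,a). \tag{1}$$
*An action followed by given continuation SPEs is played in some SPE at $(t,x)$ exactly when it is worth at least $L_{i,t}(x)$ to evaluator $i$.*

*Proof.* Let $H$ be the right side of (1). In any SPE, each action $a$ is worth at least $H_{i,t}(x,a)$, so the chosen action is worth at least $H$. Conversely, suppose an action with its continuations is worth at least $H$. Follow every other action by the continuation SPEs that are worst for evaluator $i$. The given action is then optimal. A maximizer in (1), followed by its worst continuations, attains $H$. ∎

In the last epoch all selves share one evaluator. By backward induction, its SPEs are exactly the policies that always choose from that evaluator's Bellman-optimal sets $\mathcal A^*(x)$. Consequently,
$$L_{i,t}(x)=\min_{a\in\mathcal A^*(x)}H_{i,t}(x,a)\qquad(t_k\le t<T). \tag{2}$$
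For $k\ge1$, equations (1) and (2) compute $L_{k-1,t}$ for all $t\ge t_{k-1}$ in polynomial time.

*Proof of Theorem 4.1(i).* Without a rebuild the loss is zero. With one rebuild, (1) and (2) give $\mathfrak d(r)=P^r-L_{0,0}(x_0)$. ∎

*Proof of the approximation claim in Theorem 4.1(ii).* Assume $k=2$ and $B_0>0$, and put $\eta=\varepsilon B_0/(T+1)$. Define the *rounded value* of a policy by evaluator $0$'s recursion, rounding down to $\eta\mathbb Z$ at every date. It is within $\varepsilon B_0$ of the true value and has $O(T/\varepsilon)$ possible values.

For $t\ge t_1$, let $F_t(x,z)$ be evaluator $1$'s largest exact value among SPEs with rounded value $z$. Set it to $-\infty$ if there is none. The terminal table is immediate. At an earlier date, enumerate actions $a$ and grid vectors $(z_y)$ such that all entries $F_{t+1}(f(x,a,y),z_y)$ are finite and $r_t(x,a)+\rho_0((z_y))$ rounds to $z$. Each gives the candidate
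$$r_t(x,a)+\rho_{t_1}\big((F_{t+1}(f(x,a,y),z_y))_y\big).$$
If $t\ge t_2$, keep the candidates with $a\in\mathcal A^*(x)$. If $t<t_2$, keep those worth at least $L_{1,t}(x)$, which is already known.

The largest remaining candidate equals $F_t(x,z)$. Indeed, each is realized by an SPE. Replacing a continuation by one with the same rounded value and a higher value for evaluator $1$ preserves both tests.

The least $z$ with $F_{t_1}(x,z)$ finite is within $\varepsilon B_0$ of $L_{0,t_1}(x)$. Recursion (1) carries this estimate to date $0$ without increasing the error. Each state and action requires $(T/\varepsilon)^{O(Y)}$ candidates. ∎

### Encoding a formula in sure rewards

The following auxiliary step adapts the Chinese-remainder packing of Yang (2001) to transition probabilities.

**Lemma EC.3 (Encoding).** *From $\Psi$ one can construct in polynomial time a finite-horizon Markov decision process $\mathcal M$ with branching at most three, and rationals $u,\omega\in(0,\frac12]$, such that:*

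*(a) rewards are normalized, and under any policy each path of positive probability has probability at least $\omega$;*

*(b) $\frac12$ and all policy values are integer multiples of $u$;*

*(c) a policy of value $\frac12$ exists if and only if $\Psi$ is true, and every such policy plays a winning strategy.*

*Proof.* Put $q_j=p_j^{\,n+1}>2^n$ and $N=\prod_jq_j$. Choose $e_{i,b}\in\{1,\dots,N\}$ congruent modulo each $q_j$ to $0$ if $\chi_i=b$ satisfies $C_j$, and to $1$ otherwise. Let $\ell$ be the least integer with $2^\ell\ge(3N)^n$, and set
$$u=(2^{\ell+1}N)^{-1},\qquad \omega=(3N)^{-n}.$$

The process begins with $\ell$ deterministic binary choices. Choice $j=0,\dots,\ell-1$ pays either $0$ or $2^jNu$. Together they pay $JNu$ for any desired $J\in\{0,\dots,2^\ell-1\}$.

There follows one state per variable. At an existential state, action $b$ advances with probability $e_{i,b}/(3N)$. At a universal state there is one action, and observation $b\in\{0,1\}$ occurs and advances with probability $e_{i,b}/(3N)$. The remaining probability, at least $1/3$, leads to an idle track. Advancing past all variables pays $(3N)^nu\le\frac12$. This gives (a).

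A policy determines $J$ and a strategy, and every such pair is possible. Its value is
$$u(NJ+W),\qquad W=\sum_{\text{plays }\chi}\ \prod_{i=1}^n e_{i,\chi_i}\in\{1,\dots,(3N)^n\}.$$
This gives (b). Modulo $q_j$, the integer $W$ equals the number of plays that falsify $C_j$. That number is less than $q_j$. Hence $N$ divides $W$ exactly when the strategy wins. The value is $\frac12$ exactly when $NJ+W=2^\ell N$. This equation forces $N\mid W$, and when $N\mid W$ it has the admissible solution $J=2^\ell-W/N$. ∎

### The hardness constructions

*Proof of Theorem 4.1(iii).* **Endings.** For $i=1,2,3$, take a rational maximizer $z$ in the definition of $\delta_i$, together with the constant vector $\rho_{A_i}(z)\mathbf 1$. Label these two vectors $z_i^+,z_i^-\in[0,1]^{\mathcal Y}$ so that
$$\rho_{A_i}(z_i^+)=\rho_{A_i}(z_i^-),\qquad \rho_{A_{i-1}}(z_i^+)-\rho_{A_{i-1}}(z_i^-)=\delta_i. \tag{3}$$

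Put $\lambda=\varepsilon/4$. An *ending* is a triple of signs. A common lottery selects $i=1,2,3$ with probabilities $1-2\lambda,\lambda,\lambda$. The last draw then pays according to $z_i^\pm$, using the $i$th sign.

We use four endings and measure each evaluator's values relative to its value of *release*. This shift changes neither equilibria nor losses. By (3), the values are as follows, where $*$ denotes a number in $[-\lambda,\lambda]$ and blank entries are not needed.

| Ending | Signs | Evaluator 0 | Evaluator 1 | Evaluator 2 | Evaluator 3 |
|---|---|---|---|---|---|
| release | $(+,-,+)$ | $0$ | $0$ | $0$ | $0$ |
| punish | $(+,-,-)$ | $*$ | $*$ | $-\lambda\delta_3$ | $0$ |
| exit | $(+,+,+)$ | $*$ | $\lambda\delta_2$ | $0$ | |
| quit | $(-,-,+)$ | $-(1-2\lambda)\delta_1$ | $0$ | | |

**Timing.** Take $\mathcal M$ from Lemma EC.3, and put $\kappa=\lambda\omega\min\{\delta_2,\delta_3\}$. Date $0$ is idle. Then:

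1. Evaluator $1$ chooses *quit* or *proceed*. Quitting pays $\kappa(1+u)/2$ and leads to the ending of that name.
2. After *proceed*, evaluator $2$ chooses *exit* or *enter*. Exiting pays $\kappa(1-u)/2$ and leads to the ending of that name.
3. After *enter*, the selves of epoch $2$ control $\mathcal M$, with its rewards multiplied by $\kappa$.
4. All paths of $\mathcal M$ merge into one state, where evaluator $3$ chooses *release* or *punish*.

Any further rebuilds occur at idle dates just before the last draw.

**Claim A.** *In every SPE, evaluator $1$ values proceeding either at $\kappa/2$ or at no less than $\kappa(\frac12+u)$. In the first case, the continuation enters and plays a policy of value $\frac12$ in $\mathcal M$.*

If the continuation exits, the value is $\kappa(1-u)/2+\lambda\delta_2\ge\kappa(\frac12+u)$. Suppose it enters. If punishment had positive probability, evaluator $2$ would value entering at no more than $\kappa-\omega\lambda\delta_3\le0$, and would strictly prefer to exit. Release is therefore certain. Evaluators $1$ and $2$ both value entering at $\kappa w$, where $w$ is a policy value in $\mathcal M$. Entering requires $w\ge(1-u)/2$. By Lemma EC.3(b), either $w=\frac12$ or $w\ge\frac12+u$.

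**Claim B.** *If $\Psi$ is true, some continuation SPE makes proceeding worth $\kappa/2$ to evaluator $1$.*

Let $\sigma$ have value $\frac12$ in $\mathcal M$. Enter and follow $\sigma$, and release if $\sigma$ has always been followed. After any departure from $\sigma$, play Bellman-optimally in $\mathcal M$ and punish.

Evaluator $3$ is indifferent. After a departure the ending is fixed, so Bellman-optimal play is an SPE. Before a departure, compliance is worth at least $0$ to the moving self, while departing is worth at most $\kappa-\lambda\delta_3<0$. Finally, entering is worth $\kappa/2>\kappa(1-u)/2$. This proves the claim.

**The gap.** If $\Psi$ is true, Claim B gives an SPE in which evaluator $1$ quits. Evaluator $0$ values quitting at no more than $\kappa-(1-2\lambda)\delta_1$. It can secure at least $0$ by precommitting to enter and release. Since $\kappa\le\lambda$, the loss is at least $\delta_1-3\lambda$.

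Evaluator $0$ values every policy at no more than $\kappa+\lambda$, and every policy that proceeds at no less than $-\lambda$. Thus a policy that proceeds loses at most $3\lambda$. If $\Psi$ is false, Claim A and Lemma EC.3(c) show that every SPE proceeds.

Dividing all rewards by $1+\lambda$ normalizes them. The two cases then give losses of at least $\delta_1-4\lambda$ and at most $3\lambda$, as required. ∎

*Proof of the hardness claim in Theorem 4.1(ii).* Use the same construction with $\lambda=\frac14$ and $z_1^\pm=0$, and delete step 1. Let evaluators $0,1,2$ take the former roles of evaluators $1,2,3$. By Claims A and B, evaluator $0$'s worst SPE value, relative to release, is $\kappa/2$ if $\Psi$ is true and strictly larger otherwise. Both $P^r$ and the value of release are computable in polynomial time, which gives the threshold $\gamma$. Membership follows from Theorem 3.1. ∎

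*Proof of Corollary 4.2.* Apply the construction for part (iii) to the true formula
$$\forall\chi_1\cdots\forall\chi_n\ \exists\chi_{n+1}\cdots\exists\chi_{2n}\ \bigwedge_{i\le n}(\chi_i\leftrightarrow\chi_{n+i}),$$
writing each equivalence as two clauses. An SPE that loses more than $\varepsilon$ must quit. By Claim A, its continuation after *proceed* plays a policy of value $\frac12$, and hence a winning strategy.

The $2^n$ histories that complete the universal block end in the same state. If two of them had the same register value, the policy would make the same existential choices after both. One of those plays would fail. The memory is therefore at least $2^n$. ∎

### Why the branching bound is needed

Given a graph with vertex set $S$ and at least one edge, let date $0$ be idle and let self $1$ exit or enter. Vintage $0$ is certain that exiting pays $1$, and vintage $1$ that it pays $\frac14$. Entering reveals a vertex. Vintage $0$ considers it uniform on $S$. Vintage $1$ lists, for each edge, the uniform law on its endpoints.

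Self $2$ then marks or skips the vertex, and is certain that both actions pay $0$. The earlier vintages are certain that marking pays $1$ and skipping pays $0$. Any marked set can occur in an SPE, and self $1$ enters exactly when that set is a vertex cover. Hence $\mathfrak d(r)=1-\tau/|S|$, where $\tau$ is the minimum cover size. An additive FPTAS for two rebuilds and unrestricted branching would therefore imply P = NP.

## EC.3 Proof for One Reward Parameter

*Proof of Theorem 5.1.* For membership in NP, guess the parameter of Lemma EC.1 and apply Theorem 4.1(i).

**A scalar test for satisfiability.** Given clauses $C_1,\dots,C_m$, put $\theta_1=\theta$ and $\theta_{i+1}=\min\{2\theta_i,\,2-2\theta_i\}$. Give the literal $\chi_i$ the score $2\theta_i-1$, and its negation the score $1-2\theta_i$. Define
$$F(\theta)=\min_j\ \max\{\text{scores of the literals of }C_j\}-2^{-n-1}.$$
If the clauses are unsatisfiable, the assignment $\chi_i=\mathbf 1\{\theta_i>\frac12\}$ falsifies some clause. All scores in that clause are nonpositive, so $F<0$ on $[0,1]$.

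Given a satisfying assignment, start from $\theta_{n+1}=\frac12$ and work backward. Set $\theta_i=1-\theta_{i+1}/2$ if $\chi_i=1$, and $\theta_i=\theta_{i+1}/2$ otherwise. Each $\theta_{i+1}$ is a multiple of $2^{-n}$ in $(0,1)$. The true literal of variable $i$ has score $1-\theta_{i+1}\ge2^{-n}$. Hence $F(\theta_1)>0$.

**Two decision processes.** The function $F$ has a polynomial-size circuit with addition, negation, and maximum gates. Its inputs are $\theta$ and constants in $[0,1]$. Represent each gate as a difference $U-U'$, with $U'=0$ at the inputs. Addition acts componentwise, negation swaps the components, and
$$\max\{U-U',\,W-W'\}=\max\{U+W',\,W+U'\}-(U'+W').$$
Thus $F=U-U'$ for two outputs of a polynomial-size circuit that uses only binary addition and maximum. By inserting additions of zero, arrange it in layers $0,\dots,d$, with a zero gate in each layer and both outputs in layer $d$.

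Make each gate a state. At an addition gate, a fair coin selects one input. At a maximum gate, the action selects an input, and a fair coin moves either to that input or to the zero gate one layer down. A gate in layer $0$ pays its value. By induction, the optimal expected reward from a gate in layer $j$ is $2^{-j}$ times the gate's value.

**The loss.** Put $\lambda=\varepsilon/2$, take $z_1^\pm$ as in (3), and multiply the process's rewards by $\lambda$. Date $0$ is idle, and the only rebuild is at date $1$. Self $1$ chooses between two copies of the process. The first starts at $U$ and ends with the last-draw payoff $(1-\lambda)z_1^-$. The second starts at $U'$ and ends with $(1-\lambda)z_1^+$. These rewards are normalized and affine in $\theta$.

Within each copy, every SPE maximizes the expected reward of the process, as evaluator $0$ also wishes. The advantage of the first copy is $\lambda2^{-d}F(\theta)$ for evaluator $1$. For evaluator $0$ it is
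$$\lambda2^{-d}F(\theta)-(1-\lambda)\delta_1.$$
If $F(\theta)<0$, both strictly prefer the second copy, and every SPE has zero loss. If $F(\theta)>0$, every SPE takes the first copy. Since $2^{-d}F\le1$, its loss is at least $(1-\lambda)\delta_1-\lambda\ge\delta_1-\varepsilon$. ∎

## EC.4 Proofs for All Bounded Rewards

### The approximation scheme

*Proof of Theorem 6.1(i).* Call a reward *admissible* if it obeys the bounds $R_t$. Set
$$\eta=\lceil 18T(T+1)/\varepsilon\rceil^{-1},\qquad \xi=2(T+1)\eta,\qquad \zeta=3T\xi,$$
so that $3\zeta\le\varepsilon$. Let $\lfloor\cdot\rfloor_t$ round down to the grid $\Gamma_t=\{j\eta B_t: j\in\mathbb Z,\ |j|\le1/\eta\}$.

**Tables.** Let $\mathcal D$ assign a subset of $\Gamma_{t+1}^2$ to each state at date $t+1$. For $s,s'\le t$, define
$$\mathsf T^{s,s'}\mathcal D(x,a)=\Big\{\big(\lfloor c+\rho_s(v)\rfloor_t,\ \lfloor c+\rho_{s'}(w)\rfloor_t\big)\Big\}.$$
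Here $c$ ranges over $\{j\eta R_t:j\in\mathbb Z,\ |j|\le1/\eta\}$, and each $(v_y,w_y)$ ranges over $\mathcal D(f(x,a,y))$.

At date $T$, all tables $\mathcal C_T^{s,s'}(x)$ and $\mathcal E_T^s(x)$ equal $\{(z,z):z\in\Gamma_T\}$. At earlier dates, put
$$\mathcal C_t^{s,s'}(x,a)=\mathsf T^{s,s'}\mathcal C_{t+1}^{s,s'}(x,a),\qquad \mathcal C_t^{s,s'}(x)=\bigcup_a\mathcal C_t^{s,s'}(x,a),\qquad \mathcal E_t^s(x,a)=\mathsf T^{0,s}\mathcal E^s_{t+1}(x,a).$$
Let $\mathcal E_t^s(x)$ consist of $\bigcup_a\mathcal E_t^s(x,a)$ and all pairs $(p,v)$ for which there are actions $a\ne a'$ and numbers $w,w'$ with
$$(p,w)\in\mathcal E_t^t(x,a),\qquad (v,w')\in\mathcal C_t^{s,t}(x,a'),\qquad w'\ge w-\xi B_t. \tag{4}$$
The output is $\widehat{\mathfrak d}=\max\{p-v:(p,v)\in\mathcal E_0^0(x_0)\}$.

There are polynomially many tables, each with $O(\eta^{-2})$ points. Each use of $\mathsf T$ examines at most $(3/\eta)^{2Y+1}$ choices. This gives the running time.

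Say that a pair *shadows* another at date $t$ if each of its coordinates lies below the corresponding one by an amount in $[0,\,2(T-t+1)\eta B_t]$. That amount is at most $\xi B_t$. Rounding down a stage reward and then the resulting value adds at most $2\eta B_t$ to the error.

Backward induction now gives two facts about $\mathcal C$. For any admissible reward, any policy $\pi$, and any history $h$ ending at $x$, the table $\mathcal C_t^{s,s'}(x,a)$ contains a shadow of $(Q^\pi_{s,t},Q^\pi_{s',t})(h,a)$. Conversely, each point of the table shadows such a pair, obtained by pasting rewards and policies on the successor subtrees.

**Every equilibrium is represented.** Fix an admissible reward, a policy $\sigma$, and an SPE $\pi$. We claim that, for every $s\le t$, the table $\mathcal E_t^s(x)$ contains a shadow of $(V^\sigma_{0,t},V^\pi_{s,t})(h)$. This is clear at $T$.

If the claim holds at $t+1$, then $\mathcal E_t^s(x,a)$ contains a shadow of $(Q^\sigma_{0,t},Q^\pi_{s,t})(h,a)$ for all $a$ and $s\le t$. Let $a=\sigma(h)$ and $a'=\pi(h)$. If $a=a'$, the claim follows. Otherwise, take

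- $(p,w)\in\mathcal E_t^t(x,a)$ shadowing $(Q^\sigma_{0,t},Q^\pi_{t,t})(h,a)$, and
- $(v,w')\in\mathcal C_t^{s,t}(x,a')$ shadowing $(Q^\pi_{s,t},Q^\pi_{t,t})(h,a')$.

Optimality of $a'$ gives
$$w'\ge Q^\pi_{t,t}(h,a')-\xi B_t\ge Q^\pi_{t,t}(h,a)-\xi B_t\ge w-\xi B_t.$$
Thus (4) admits $(p,v)$, which is the required shadow. At the root we obtain $\widehat{\mathfrak d}\ge\mathfrak d^{\rm all}-\xi B_0$.

**Every table entry yields an exact equilibrium.** Call a reward *enlarged* if it obeys the bounds $(1+\zeta)R_j$, and call $-(1+\zeta)R_j$ the *least reward* at date $j$. Put $\gamma_t=3(T-t)\xi B_t$. We claim that, for each $(p,v)\in\mathcal E_t^s(x)$, the subtree carries an enlarged reward, a policy $\sigma$, and an SPE $\pi$ with
$$V^\sigma_{0,t}\ge p,\qquad V^\pi_{s,t}\le v+\gamma_t. \tag{5}$$
This is immediate at $T$. Assume it at $t+1$. For any $(p,v)\in\mathcal E_t^s(x,a)$, pasting gives rewards, policies, and continuation SPEs after action $a$ such that
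$$Q^\sigma_{0,t}(a)\ge p,\qquad Q^\pi_{s,t}(a)\le v+\gamma_{t+1}+\xi B_t. \tag{6}$$

*Case 1: $(p,v)\in\mathcal E_t^s(x,a)$ for some $a$.* Give every other action, and everything following it, the least rewards. Any policy is an SPE on those subtrees. Those actions have the smallest possible value, so $a$ is optimal. Let both $\sigma$ and $\pi$ choose $a$. Then (6) implies (5).

*Case 2: $(p,v)$ comes from (4).* Build the branch of $a$ by applying (6) to $(p,w)$ with $s=t$. For $a'$, take an admissible reward and a policy $\pi'$ whose values for vintages $s$ and $t$ are shadowed by $(v,w')$. Put $\mu=(3(T-t)-1)\xi\le\zeta$, so that
$$\mu B_t\ge\gamma_{t+1}+2\xi B_t.$$

Add $\mu R_j$ to every date-$j$ reward earned by taking $a'$ and then following $\pi'$. Assign least rewards to every departure from $\pi'$ and to everything after it. A departure then has the smallest possible value, and afterward all actions tie. Hence $\pi'$ is an SPE on the subtrees following $a'$, and its values have risen by exactly $\mu B_t$. Give the branches of all remaining actions least rewards.

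By (4) and (6),
$$Q^\pi_{t,t}(a')\ge w'+\mu B_t\ge w+\gamma_{t+1}+\xi B_t\ge Q^\pi_{t,t}(a).$$
So $\pi$ may choose $a'$ while $\sigma$ chooses $a$. Moreover, $V^\pi_{s,t}\le v+\xi B_t+\mu B_t=v+\gamma_t$. This proves (5).

Dividing an enlarged reward by $1+\zeta$ makes it admissible and preserves its equilibria. Since $\gamma_0=\zeta B_0$ and $\mathfrak d^{\rm all}\le2B_0$,
$$\widehat{\mathfrak d}\le(1+\zeta)\,\mathfrak d^{\rm all}+\zeta B_0\le\mathfrak d^{\rm all}+3\zeta B_0.$$
Both errors are at most $\varepsilon B_0$. ∎

### Exact computation

*Proof of Theorem 6.1(ii).* **Loss as total variation.** Let $\mathcal N$ be a decision process with two transition laws. A policy $\sigma$ induces laws $\mathbb P_0^\sigma$ and $\mathbb P_1^\sigma$ on its terminal histories. Put
$$\Delta=\max_\sigma\operatorname{TV}(\mathbb P_0^\sigma,\mathbb P_1^\sigma).$$
Build a model in which date $0$ is idle and the only rebuild is at date $1$. Self $1$ has two actions. After either one, a common fair coin leads to an idle track or to $\mathcal N$, where evaluator $i$ uses law $i$. Set the stage bounds to zero and $R_T=\frac12$. Adding a constant, we may take terminal rewards in $[0,1]$. We claim that $\mathfrak d^{\rm all}=\Delta$.

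The two evaluators' values of any policy differ by at most $\Delta/2$. Every SPE is optimal for evaluator $1$, so its loss is at most $\Delta$.

Conversely, choose $\sigma$ and an event $E$ with $\mathbb P_0^\sigma(E)-\mathbb P_1^\sigma(E)=\Delta$, and put $c=\mathbb P_1^\sigma(E)$. After the first action, pay $1-c$ on the idle track and $\mathbf 1_E$ in $\mathcal N$. After the second, pay $c$ and $1-\mathbf 1_E$, respectively. In both cases pay zero after any departure from $\sigma$, so that following $\sigma$ is a continuation SPE. Evaluator $1$ values both actions at $\frac12$. Evaluator $0$ values them at $(1+\Delta)/2$ and $(1-\Delta)/2$. The SPE that takes the second action loses $\Delta$.

**Encoding $\Psi$.** Put $M=\prod_{j\le m}p_j^3$. A *move with multiplier* $\alpha\in[1/M,M]$ is an observation that advances the process. Its probability is $\alpha/(3M)$ under law $0$ and $1/(3M\alpha)$ under law $1$. After each action, the remaining mass of law $i$ goes to an observation $\bot_i$. This observation is impossible under the other law and leads to an idle track.

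First process the variables. Setting $\chi_i=b$ is a move whose multiplier is the product of the $p_j$ over the clauses $C_j$ it satisfies. An existential variable has two actions, each with one move. A universal variable has one action with both moves. Next, for each clause $C_j$, the policy chooses one of three moves, with multipliers $p_j^{-1}$, $p_j^{-2}$, and $p_j^{-3}$.

Let $d=n+m$ and $\beta=(1+M^{2d})^{-1}$. After all $d$ moves, a final binary observation has law $(1-\beta,\beta)$ under law $0$ and $(\beta,1-\beta)$ under law $1$. The branching is at most four.

If there are $n_\forall$ universal variables, each policy has exactly $2^{n_\forall}$ paths that complete all moves. Let $\Lambda\in[M^{-d},M^d]$ be the product of the multipliers along such a path. Its probabilities under the two laws are $(3M)^{-d}\Lambda$ and $(3M)^{-d}\Lambda^{-1}$. Because $\beta/(1-\beta)=M^{-2d}$, the smaller probability of each final observation is the one carrying the factor $\beta$. Histories containing some $\bot_i$ contribute no overlap. Therefore
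$$1-\operatorname{TV}(\mathbb P_0^\sigma,\mathbb P_1^\sigma)=\sum_h\min\{\mathbb P_0^\sigma(h),\mathbb P_1^\sigma(h)\}=\frac{\beta}{(3M)^d}\sum_{\text{paths}}\Big(\Lambda+\frac1\Lambda\Big)\ge\frac{\beta\,2^{n_\forall+1}}{(3M)^d}.$$

Equality holds exactly when $\Lambda=1$ on every such path. By unique factorization, the clause moves can achieve this exactly when, in every play, each clause is satisfied by one, two, or three variables. That is the condition that the strategy wins. Consequently,
$$\Psi\text{ is true}\iff\mathfrak d^{\rm all}\ge1-\frac{\beta\,2^{n_\forall+1}}{(3M)^d}.$$
All numbers in the construction have polynomial bit length. ∎
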